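# Payoff-Based Learning of Nash Equilibria at the Statistical Rate in Every Finite Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In payoff-based learning, the players of a repeated game observe only their own actions and noisy payoffs. Polynomial last-iterate rates in this model are known under structural assumptions, such as the game being zero-sum. We give one parameter-free rule that needs no such assumption. In every finite game, almost surely, its mixed strategies converge to a Nash equilibrium and the Nash gap in round $t$ is eventually at most $t^{-1/2+o(1)}$. The game may be degenerate, and the players know neither their number nor their indices. We prove that the exponent $1/2$ is optimal, already in $2\times2$ zero-sum games. Finally, we extend the upper bound to stationary equilibria of irreducible general-sum Markov games. The guarantee is asymptotic: it starts at a random time that depends on the game.

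## 1 Introduction

Payoff-based learning (Foster and Young, 2006) is the most restrictive of the standard information models for repeated games. Each player chooses an action, receives a payoff, and sees nothing else. Its last-iterate performance is measured by the Nash gap, the most that any player could gain by deviating from the mixed strategies used in the current round.

Published guarantees have one of two limitations: (1) rules for general-sum games assume genericity or settle for approximate equilibria, and come without polynomial rates; and (2) rules with polynomial rates need special structure. Even for arbitrary zero-sum games, the best high-probability bound we know is $\tilde O(t^{-1/4})$ (Maiti et al., 2026). This leaves open how fast a single rule can converge in all games, and whether the exponent must deteriorate with the number of players.

We determine the optimal almost-sure exponent. It is $1/2$, the exponent for estimating the mean of a single coin, for every number of players.

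The difficulty lies in degenerate games. Their approximate equilibria can form thin curved sets, and one player's influence on another can vanish at equilibrium. A signal small enough to preserve the rate may then be lost in the noise. We show that a randomly perturbed equilibrium system always decomposes into nested cycles of influence. Each cycle can correct its errors at the noise level while the cycles nested inside it compensate for its moves.

Next, we show that the players find such a decomposition by trial and error after finitely many failures, even when a player cannot send anything to those who disturb her. The rule signals through payoffs and has a very long burn-in. It identifies what is statistically possible, and we make no claim about computation or regret against other rules.

## 2 Related Work

Hart and Mas-Colell (2003, 2006) proved impossibility results for uncoupled dynamics and showed that randomized search with recall can avoid them. Regret testing (Foster and Young, 2006) is payoff-based and approaches equilibrium in two-player games. Germano and Lugosi (2007) obtained almost-sure convergence in generic games with any number of players. Babichenko (2012) studied completely uncoupled convergence to pure and approximate equilibria. Toonsi and Shamma (2025) reach isolated completely mixed equilibria with positive probability. Yongacoglu et al. (2023) reach approximate equilibria of symmetric Markov games.

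For zero-sum games with bandit feedback, Cai et al. (2023) proved the rate $\tilde O(t^{-1/8})$, and Maiti et al. (2026) the rate $\tilde O(t^{-1/4})$. Fiegel et al. (2025) give upper and lower bounds of order $t^{-1/(2+p)}$, up to logarithms, on the $L^p$ norm of the gap for $p\le2$. Our theorem does not conflict with their lower bound, since we do not control the tail of the burn-in time.

Several ingredients are classical. The logarithmic perturbation is due to Harsanyi (1973), and its semialgebraic analysis to Schanuel et al. (1991). Proposition 2 is a form of Puiseux's theorem with parameters (Pawłucki, 1984). Redrawing after a failure comes from regret testing, and searching a countable family of controllers from adaptive control (Mårtensson, 1985). We also use separated time scales (Leslie and Collins, 2003), signalling through the controlled system (Corfmat and Morse, 1976), and messages encoded in play (Hart and Mansour, 2010; Boursier and Perchet, 2019). To our knowledge, the cycle decomposition and its use for tracking at the noise level are new.

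## 3 Setting

### 3.1 Repeated Games with Bandit Feedback

There are $n$ players, and player $i$ has $m_i$ actions. In round $t$ the players independently draw actions $A_{i,t}\sim\pi_{i,t}$. Player $i$ receives a payoff $X_{i,t}\in[0,1]$ whose law, given the past, depends only on the action profile. Its mean $u_i$ is extended multilinearly to mixed profiles. We write
$$\mathrm{Gap}(x)=\max_{i,a}\,\bigl(u_i(a,x_{-i})-u_i(x)\bigr).$$

A *payoff-based rule* computes $\pi_{i,t}$ from $m_i$, the player's own past actions and payoffs, and private randomness. All players use the same rule and start in the same round. They share no randomness. Throughout, $|\cdot|$ is the maximum norm.

### 3.2 Logarithmic Equilibria

Give player $i$ the variables $z_i=(x_{i,1},\dots,x_{i,m_i-1},\lambda_i)$, and put $x_{i,m_i}=1-\sum_{a<m_i}x_{i,a}$. Let $K_i$ be the set where $x_i$ is a probability vector and $\lambda_i\in[0,2]$. Let $K=\prod_iK_i$ and $M=\sum_im_i$.

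At the start, player $i$ draws independent weights $w_{i,a}$ uniformly from $[1/(2m_i),1/m_i]$. For $\tau\in(0,1]$, define
$$W_{i,a}(z)=x_{i,a}\bigl(\lambda_i-u_i(a,x_{-i})\bigr),\qquad f(z)=W(z)/\tau-w .$$
We call $f$ the *residual*. Player $i$ can estimate her part of it, because $W_{i,a}$ is the mean of $\mathbf 1\{A_i=a\}(\lambda_i-X_i)$.

We index the coordinates of $z$ and of $f$ by $[M]$, so that each player owns the same indices in both. A set of players is identified with the indices it owns.

**Claim 1.** (i) If $z\in K$ and $|f(z)|<1/(2M)$, then $\mathrm{Gap}(x)\le2\tau$. (ii) For any set $I$ of players and any fixed strategies of the others, some $z_I\in K_I$ satisfies $f_I=0$.

The proof is in Appendix B.1.

## 4 Properties of Logarithmic Equilibria

Random weights make the solution set regular, whatever the game.

**Proposition 2.** Fix a finite set $\mathcal P$ of real polynomials in $z$. For almost every $w$ there are $\delta,\tau_0>0$, an integer $d$, and finitely many maps $\zeta(\sigma,v)$, called *branches*, with the following properties. They are holomorphic near the closed polydisc $\{|\sigma|\le\tau_0^{1/d},\,|v|\le\delta\}$, and:

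1. For $0<\tau\le\tau_0$ and real $|v|\le\delta$, the points $\zeta(\tau^{1/d},v)$ are distinct and are exactly the solutions of $f(z)=v$ in $K$.
2. For $G\in\mathcal P$, the function $G\circ\zeta$ is identically zero, or is a power of $\sigma$ times a holomorphic function without zeros.

The proof is in Appendix B.2. We take $\mathcal P$ to consist of all minors of $DW$ and the polynomials specified in the proof of Lemma 9.

Fix a branch, write $\zeta(v)=\zeta(\tau^{1/d},v)$, and put $J=Df(\zeta(v))$. From now on, limits are taken as $\tau\to0$, and implicit constants depend only on the game and $w$. The identity $f\circ\zeta=\mathrm{id}$ holds for complex $v$ as well. We record three consequences.

- **(B1)** $J=O(1/\tau)$, and $J^{-1}=\partial_v\zeta=O(1)$.
- **(B2)** A nonzero ratio of minors of $J$ is a rational power of $\tau$ times a continuous function without zeros on the polydisc. If it is bounded at $v=0$, then it is bounded for $|v|\le\delta$ and has a limit as $(\tau,v)\to0$.
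- **(B3)** A path $z(\theta)$ that starts on the branch and satisfies $|f|<\delta$ stays on it. Indeed, the condition $z(\theta)=\zeta(f(z(\theta)))$ is closed, and it is open because $\zeta$ is an open map.

**Definition 3.** Take $v=0$.

- A set $E\subseteq[M]$ is *stable* if $|Jy|=O(|(Jy)_E|)$, uniformly over vectors $y$ supported on $E$. In this case $J_{EE}$ is invertible.
- For stable $E$ and $j\notin E$, the *reduced column* is $s_j^E=J_{\cdot j}-J_{\cdot E}J_{EE}^{-1}J_{Ej}$.
- A set $S$ is *sealed* if $J_{S^cS}\to0$.

The reduced column is the effect of moving $z_j$ while the coordinates in $E$ hold their residuals fixed. It vanishes on $E$. Its entries, and those of $J_{\cdot E}J_{EE}^{-1}$, are ratios of minors. So (B2) extends stability to all $|v|\le\delta$. Unions of sealed sets are sealed.

Call a matrix $\Pi$ indexed by $C$ *cyclic* if its nonzero entries are exactly those of a cyclic permutation of $C$. Then $\Pi^{|C|}=\chi I$, where $\chi$ is the product of these entries.

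**Proposition 4.** For each branch there are an ordered partition $C_1,\dots,C_N$ of $[M]$ into *cycles*, gains $h_j=c_j\tau^{\alpha_j}$ with $c_j,\alpha_j\in\mathbb Q$ and $1/h_j=O(1/\tau)$, and cyclic matrices $\Pi_{C_k}$ with $\chi\in[3/4,5/4]$, such that the following holds.

Every sealed set is a union of cycles. Given sealed sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_r$, list the cycles in $S_1$ in their order, then those in $S_2\setminus S_1$, and so on. Call the list $D_1,\dots,D_q$, and put $E_k=D_1\cup\dots\cup D_k$. Then every $E_k$ is stable. For $j\in D_k$ the columns $h_js_j^{E_{k-1}}$ converge, and the rows $D_k$ of their limits form $\Pi_{D_k}$.

The proof is in Appendix B.3. In words, each member of a cycle can change her successor's residual without changing any residual by more than a constant multiple of that amount.

## 5 A Payoff-Based Rule

### 5.1 The Algorithm

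The rule proceeds in *steps*, each with its own $\tau$, starting from $\tau=1/100$. Put
$$g=\max\{2,\lfloor\ln\ln\ln(1/\tau)\rfloor\},\qquad \rho=\tau^{1/g},\qquad \eta=\rho^3,\qquad L=g^{4g^2}.$$
We call $g$ the *generation*. All loop lengths depend only on $\tau$, so the players stay synchronized. Each player executes the instructions for her own coordinates.

**Blocks.** Play is divided into blocks of $\lceil\tau^{-2}\rho^{-7}\rceil$ rounds. In a block each player holds a point of $K_i$ fixed. She estimates her residual and her mean payoff by empirical averages.

**State.** Each player keeps a base point $z_i^0\in K_i$, initially arbitrary. She draws $U_i$ uniformly from $(0,1)$ once, and her *slot* is $\lceil gU_i\rceil$.

Each coordinate $j$ holds a *card* $(r_j,\ell_j,c_j,\alpha_j)\in\mathbb N^2\times\mathbb Q^2$. Cards are drawn independently from a fixed distribution with full support. The card guesses the coordinate's rank $r_j$, cycle length $\ell_j$ and gain $h_j=c_j\tau^{\alpha_j}$. A card drawn in generation $g'$ has the permanent *level* $g'^2+\min\{r_j,g'\}$. Cards from later generations therefore have higher levels.

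**Tracking.** Each coordinate keeps a polynomial $z_j(\theta)$ with $z_j(0)=z_j^0$. The aim is $f(z(\theta))\approx(1-\theta)f(z^0)$. The *nodes* of $[0,T]$ are $0,T/L^3,2T/L^3,\dots,T$. At level $l$, the operator $\mathrm{Fit}$ returns a best uniform approximation on the nodes among polynomials of degree at most $g^{2l}$ that vanish at $0$. Ties are broken deterministically.

> **Algorithm 1: Track$(l,T)$**
>
> 1. If $l>2g^2$, play $z(\theta)$ for one block at each node of $[0,T]$, projecting onto $K$ if necessary. From the estimates $\hat f$, return $a(\theta)=\hat f(\theta)-(1-\theta)\hat f(0)$.
> 2. Otherwise, all assignments below concern the coordinates $j$ of level $l$. Reset $z_j(\cdot)\equiv z_j^0$.
> 3. For each *stage* $T'=2^{-k}T$, with $k=\lceil3\log_2(1/\tau)\rceil,\dots,1,0$, repeat $3L$ times:
>    - Set $a\leftarrow$ Track$(l+1,T')$ and $y_j\leftarrow\mathrm{Fit}(a_j)$.
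>    - For $b=1,\dots,g-1$, set $a'\leftarrow$ Track$(l+1,T')$. If $b<\ell_j$, coordinate $j$ uses $z_j+h_jy_j$ in place of $z_j$ during this call, and then sets $y_j\leftarrow\mathrm{Fit}(a'_j-a_j)$.
>    - Set $z_j\leftarrow z_j-h_jy_j$.
> 4. Return Track$(l+1,T)$.

The loop over $b$ passes each residual around its cycle until it reaches the coordinate that can cancel it.

**Alarm.** Some players start as *active*. A *sweep* has one block for each vector $\mathbf a\in[g]^g$. In it, an active player in slot $s$ plays the pure action $\min\{\mathbf a_s,m_i\}$, and inactive players play their base points. An alarm consists of $g$ sweeps. An inactive player becomes active after sweep $b$ if two of her residual estimates in that sweep differ by more than $4b\eta$.

**Repair.** The active players exchange payoff tables and compute new base points, as specified in Appendix C.1. Inactive players play their base points throughout.

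> **Algorithm 2: one step of the rule**
>
> 1. Perform $g$ *trials*. In each:
>    - Run Track$(1,1)$. A player *fails* if she has to project, if any of her estimates has $|\hat f_i|>\rho$, or if her last estimate has $|\hat f_i|>\rho^2$.
>    - Run an alarm with the failing players initially active. Every player who ends up active redraws all her cards.
> 2. Set $z^0$ to the projection of $z(1)$ onto $K$, and play it for one block. Run an alarm in which the players with $|\hat f_i|>2\rho^2$ are initially active. Then run a repair.
> 3. Set $\tau\leftarrow(1-\rho^2)\tau$.

Track uses one further convention. From the second trial of a step onward, a player compares each raw estimate with the raw estimate from the same block of the previous trial. If they differ by at most $\eta/g$, she reuses the value she used then. Otherwise she uses the new raw estimate.

### 5.2 Upper and Lower Bounds

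**Theorem 5.** Let all players follow Algorithm 2, and let $\tau_t$ be the deterministic value of $\tau$ in round $t$. Then $\tau_t\le t^{-1/2+o(1)}$. In every finite game, almost surely, $\pi_t$ converges to a Nash equilibrium and
$$\mathrm{Gap}(\pi_t)\le2\tau_t\quad\text{for all sufficiently large }t.$$

*Proof sketch (see Appendix C for the full proof).* Repairs put the base point on a branch. Suppose that from the start of some generation, every card drawn is the one prescribed by Proposition 4. Alarms spread along lines of influence, so the players who have redrawn form a sealed set. We show that they cannot fail unless someone outside this set fails too. There are therefore at most $n$ further trials with a failure, so the supposition concerns boundedly many draws and has probability bounded away from zero. Lévy's zero-one law then shows that failures stop almost surely. Claim 1 bounds the gap from that time on. ∎

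The exponent cannot be improved.

**Proposition 6.** For every payoff-based rule there is a $2\times2$ zero-sum game with Bernoulli payoffs in which $\limsup_t\sqrt t\,\mathrm{Gap}(\pi_t)>0$ almost surely.

The proof is in Appendix D.1.

### 5.3 Markov Games

Consider a finite Markov game with a publicly observed state and a known discount factor $\beta<1$, played along a single trajectory. Assume that the state chain is irreducible under every stationary profile. The gap of a stationary profile is the largest gain in discounted value over players, initial states and deviations.

**Corollary 7.** With the changes in Appendix D.2, the stationary profiles used by Algorithm 2 converge almost surely to a stationary Nash equilibrium. Their gap is eventually at most $2\tau_t/(1-\beta)$.

## 6 Conclusions and Future Work

The optimal almost-sure exponent for payoff-based learning of Nash equilibria is $1/2$. Degeneracy, anonymity and the number of players do not change it. Our analysis gives no useful bound on the burn-in time. It would be interesting to obtain one in terms of a condition number of the game, to replace $t^{o(1)}$ by a polylogarithmic factor, and to combine the rate with a regret guarantee.

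# Supplementary Materials

## A Prerequisites

We write $\|P\|_T$ for the supremum of $|P|$ on $[0,T]$.

**Fact A (Markov, Bernstein).** Let $P$ be a polynomial of degree at most $p$. Then:

- $\|P'\|_T\le2p^2\|P\|_T/T$;
- $\|P\|_{2T}\le6^p\|P\|_T$;
- $|P(\theta)|\le(8R)^p\|P\|_T$ for $R\ge1$ and complex $|\theta|\le RT$.

By the first inequality, if $p\le(n+1)L$ and $L\ge2(n+1)^2$, then $\|P\|_T$ is at most twice the maximum of $|P|$ over the nodes. Since $\deg W\le n+1$ and all curves in Algorithm 1 have degree at most $L$, this applies to $f\circ z$.

**Fact B (cylindrical decomposition; Bochnak et al., 1998).** Given finitely many semialgebraic sets, Euclidean space has a finite partition into semialgebraic cells such that each set is a union of cells. The cells are built one coordinate at a time, as graphs of continuous semialgebraic functions over earlier cells or as bands between consecutive graphs. Every semialgebraic function satisfies a nonzero polynomial equation.

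**Sizes.** We have $g\to\infty$, $\rho\to0$, $\rho=\tau^{o(1)}$ and $L=(\ln(1/\tau))^{o(1)}$. Hence $\exp(L^{O(1)})=\rho^{-o(1)}$. All lemmas are asserted for sufficiently small $\tau$. In particular, we assume that $g>M$ and that the slots are distinct, which almost surely holds eventually.

## B Properties of Logarithmic Equilibria – Omitted Proofs

### B.1 Proof of Claim 1

(i) Every $W_{i,a}$ is positive, so $\lambda_i>u_i(a,x_{-i})$ for all $a$. Also $\lambda_i-u_i(x)=\sum_aW_{i,a}\le2\tau$.

(ii) For $i\in I$, let $\lambda_i'$ be the unique number above $\max_au_i(a,x_{-i})$ for which the numbers $x'_{i,a}=\tau w_{i,a}/(\lambda'_i-u_i(a,x_{-i}))$ sum to one. Then $\lambda'_i\le\max_au_i(a,x_{-i})+\tau\le2$. This defines a continuous map from $K_I$ to itself, and a Brouwer fixed point satisfies $f_I=0$. ∎

### B.2 Proof of Proposition 2

Let $\Sigma=\{(y,\tau,z):\tau>0,\ z\in K,\ W(z)=\tau y\}$. Its dimension is at most $M+1$, since $(\tau,z)$ determines $y$. Apply Fact B to $\Sigma$ and $\{\tau=0\}$, with the variables in this order.

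Almost every $w$ lies in an open cell of $y$-space. Over that cell, the band just above $\tau=0$ has dimension $M+1$. The part of $\Sigma$ over the band therefore consists of finitely many disjoint graphs of bounded continuous semialgebraic maps.

Let $\varphi(y,\tau)$ be a coordinate of one of these maps. It is a root of a polynomial over $\mathbb R[y,\tau]$, which we may take squarefree. Write the product of its leading coefficient and discriminant as $\tau^eH(y,\tau)$, with $H(\cdot,0)\not\equiv0$. For almost every $w$ we have $H(w,0)\ne0$.

The roots then form an unramified covering over a polydisc around $w$ times a punctured disc. After a substitution $\tau=\sigma^d$, they are single-valued and holomorphic, with at most a pole along $\sigma=0$. By continuity, $\varphi$ equals one root for real $y$ and $\sigma>0$. It is bounded there, so its negative Laurent coefficients vanish for real $y$, and hence identically. Taking a common $d$ and putting $y=w+v$ proves part 1.

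Countably many such neighborhoods cover almost all weights. On each, write a nonzero $G\circ\zeta$ as $\sigma^eG_1(\sigma,y)$ with $G_1(0,\cdot)\not\equiv0$. The real zeros of $G_1(0,\cdot)$ form a null set. For $w$ outside these null sets, shrinking the polydisc gives part 2. ∎

### B.3 Proof of Proposition 4

We use the following observation twice.

$(*)$ *Let $E$ be stable and disjoint from $C$. If the columns $h_js_j^E$, $j\in C$, converge and the rows $C$ of their limits form an invertible matrix, then $E\cup C$ is stable.*

To prove it, take $y$ supported on $E\cup C$ and write $Jy=Jy'+\sum_{j\in C}e_jh_js_j^E$, with $y'$ supported on $E$. The rows $E$ give $|Jy'|=O(|(Jy)_E|)$. The rows $C$ then give $|e|=O(|(Jy)_{E\cup C}|)$, as required.

**Construction.** Suppose that $B=C_1\cup\dots\cup C_{k-1}\ne[M]$ is stable, as the empty set is. For $j\notin B$ we have $s_j^B\neq0$, since $J$ is invertible. By (B2), some rational $\alpha_j$ makes $\tau^{\alpha_j}s_j^B$ converge to a nonzero vector. Draw an edge from $j$ to each index in the support of this vector.

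Every vertex of this graph on $B^c$ has an outgoing edge. Let $C_k$ be a shortest directed cycle, allowing loops. It has no chord, so the limiting submatrix on $C_k$ is cyclic. Choose rational $c_j$ that bring its product into $[3/4,5/4]$. By $(*)$, $B\cup C_k$ is stable and the construction continues.

Stability and (B1) give $s_j^B=O(1/\tau)$, so $1/h_j=O(1/\tau)$. Denote the limit of $h_js_j^B$ by $\hat s_j$.

**Sealed sets.** Let $S$ be sealed. Since $J^{-1}=O(1)$,
$$|(Jy)_{S^c}|=o(|Jy|)\quad\text{for }y\text{ supported on }S.\tag{1}$$
Consequently $S$ is stable, and so is $B\cap S$ for every stable $B$.

Let $j\in C_k\cap S$, let $B=C_1\cup\dots\cup C_{k-1}$, and put $s=s_j^{B\cap S}$. This vector vanishes on $B\cap S$, so (1) gives $|s_B|=o(|s|)$. The difference $s-s_j^B$ is the image under $J$ of a vector supported on $B$, and it equals $s$ on $B$. By stability it is $o(|s|)$.

Hence $h_js\to\hat s_j$, and (1) shows that $\hat s_j$ is supported on $S$. The successor of $j$ therefore lies in $S$, and so $C_k\subseteq S$.

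**Reordering.** We use induction along the list. Suppose the next cycle is $C_k\subseteq S\setminus S'$, where $S'\subseteq S$ are consecutive sets of the chain. The earlier cycles in the list have union $E=S'\cup(B\cap S)$, which is stable by induction.

For $j\in C_k$, choose $y$ supported on $S'$ such that $Jy$ agrees with $h_js_j^{B\cap S}$ on $S'$. By (1), $Jy=o(1)$ outside $S'$. So $\xi=h_js_j^{B\cap S}-Jy$ is $o(1)$ on $E$, and it tends to $\hat s_j$ outside $S'$.

The difference $\xi-h_js_j^E$ is the image under $J$ of a vector supported on $E$, so it is $o(1)$ by stability. Thus $h_js_j^E$ converges, with the required limit on $C_k$. By $(*)$, $E\cup C_k$ is stable. ∎

## C The Rule – Omitted Proofs

Call a block *accurate* if all raw residual estimates have error at most $\eta/(2g)$ and all mean payoff estimates have error at most $\eta\tau/2$. Call a trial *quiet* if nobody fails in it.

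### C.1 Alarms and Repairs

The repair has three parts.

*Tables.* The players run a sweep. Each active player records her mean payoffs, rounded to multiples of $\eta\tau$. She *listens* to another slot $s$ if two vectors that differ only in slot $s$ give entries more than $4\eta\tau$ apart. She *trims* her table by always reading it with label $1$ in the other slots to which she does not listen. Her *record* consists of her slot, $m_i$, the slots she listens to, the trimmed table, and $w_i$ rounded to multiples of $\eta$.

*Messages.* Sending a bit from slot $s$ takes one block for each $(\mathbf a,b)\in[g]^g\times[g]$. The active players follow $\mathbf a$, except that the sender replaces $\mathbf a_s$ by $b$ if the bit is $1$. A listener takes a pair that witnesses her listening, and decodes according to the nearer of its two table entries. In each of $g$ passes, every slot in turn sends all the records it knows. Messages have a fixed public length of $g^{O(g)}\ln(1/\tau)$ bits. A player who cannot parse them keeps her base point.

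*Solving.* Let $\bar f_i$ be $f_i$ computed from the trimmed table and rounded weights. Process the strongly connected components of the listening graph with senders before listeners. Each component $C$ takes the lexicographically first minimizer of $|\bar f_C|$ over $K_C$, given the earlier choices. These are the new base points.

**Lemma 8.** Suppose that all blocks of a step are accurate.

1. The estimates used in Track have error at most $\eta$. If a trial is quiet, then so are all later trials of the step.
2. If nobody is active when an alarm starts, nobody becomes active. If $I$ is the final active set, then $f_{I^c}(\cdot,z^0_{I^c})$ varies by at most $5g\eta$ over $K_I$.
3. If $z^0$ lies on a branch, then $I$ is sealed for that branch.
4. The next step starts with $|f(z^0)|\le5\rho^2$.

*Proof.* (2) The first assertion is immediate from accuracy. Suppose nobody joins in sweep $b$. The true variation over pure profiles is then at most $(4b+2)\eta$, so nobody joins in a later sweep. Such a sweep exists because $g>n$. The function $f_{I^c}$ is multi-affine in the strategies of $I$ and does not involve $\lambda_I$. So the bound extends to $K_I$.

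(1) By induction, the value used in trial $r$ is within $(r-1)\eta/g$ of the raw estimate. This gives the error bound. After a quiet trial no card changes, by (2). By induction over its blocks, the next trial plays the same profiles and reuses the same values.

(3) Each entry of $J_{I^cI}$ at $z^0$ is zero or is a difference of two values of $f_{I^c}(\cdot,z^0_{I^c})$. So it is at most $5g\eta=o(1)$. By (B2), an entry that does not tend to zero is bounded away from zero.

(4) Table entries have error at most $\eta\tau$. So nobody listens to an empty or inactive slot, and all bits are decoded correctly. Each active player learns the records of all her ancestors in the listening graph. She can therefore compute their choices and her own.

Trimming changes an entry by at most $4g\eta\tau$, so $|\bar f_I-f_I|\le6g\eta$ on $K_I$. By Claim 1(ii), each component's minimum is at most $6g\eta$. Later choices do not affect $\bar f_C$. Hence active players end with $|f_i|\le12g\eta$.

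By (2), inactive players end with $|f_i|\le2\rho^2+\eta+5g\eta$. Both bounds are at most $3\rho^2$. Reducing $\tau$ replaces $f$ by $(f+\rho^2w)/(1-\rho^2)$, and the new $\rho$ is at least $(1-\rho^2)$ times the old one. The claim follows. ∎

### C.2 Extending Curves

Fix a base point $z^0=\zeta(v^0)$ with $|v^0|\le5\rho^2$. Let $E$ be stable, and let $\gamma(\theta)$ be a polynomial curve for the coordinates outside $E$, with $\gamma(0)=z^0_{E^c}$. Its *$E$-completion* is the continuous path $v(\theta)$ from $v^0$ that satisfies
$$v_E(\theta)=(1-\theta)v_E^0,\qquad \zeta_{E^c}(v(\theta))=\gamma(\theta).$$
The map $\Psi(v)=(v_E,\zeta_{E^c}(v))$ has Jacobian determinant $\det J_{EE}/\det J\neq0$ throughout the polydisc. So the completion is unique, and it can be continued as long as it stays in a compact subset of $\{|v|<\delta\}$.

**Lemma 9.** Let $\deg\gamma\le p$, where $1\le p\le L$, and let $T\le1$. Suppose the completion exists on $[0,T]$ with $\|v\|_T\le\sqrt\rho$. Then it exists on $[0,2T]$. There, $v$ and $\zeta\circ v$ are within $\tau^3$ of their Taylor polynomials at $0$ of degree $g^2p$. If moreover $\|v\|_T\le3\rho$, then $\|v\|_{2T}\le\rho^{1-o(1)}$.

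*Proof.* For $j\notin E$, the $M+1$ polynomials $z_{E^c},W_E,W_j$ in $M$ variables are algebraically dependent. Fix a nontrivial relation
$$\sum_kP_k(z_{E^c},W_E(z))\,W_j(z)^k\equiv0 .$$
We include the polynomials $P_k(z_{E^c},W_E(z))$ in $\mathcal P$, for all $E$ and $j$. Let $D\geq1$ bound the degrees of all the $P_k$.

Since $\Psi$ is open, these coefficients do not all vanish on the branch. Substitute $W=\tau(w+v)$ and divide by the lowest power of $\sigma$. This gives
$$\sum_kV_k(\sigma,v)\,(w_j+v_j)^k=0,\tag{2}$$
where the $V_k$ are holomorphic and $Q_j(y)=\sum_kV_k(0,0)y^k$ is a nonzero polynomial. Choose $\delta'\in(0,\delta)$ such that no $Q_j$ vanishes on the circle $|y-w_j|=\delta'$.

Along the completion, $z_{E^c}=\gamma(\theta)$ and $W_E$ is affine in $\theta$. So $V_k(\sigma,v(\theta))$ is a polynomial in $\theta$ of degree at most $Dp$. On $[0,T]$ it is within $O(\sqrt\rho)$ of its initial value.

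Put $R=\rho^{-1/(4Dp)}/8$, which tends to infinity. By Fact A, on the complex disc $|\theta|\le RT$ this polynomial is within $O(\rho^{1/4})$ of its initial value. It is thus $V_k(0,0)+o(1)$ there.

Continue $v$ along the rays of the disc. By (2), no $|v_j|$ with $j\notin E$ can reach $\delta'$. Also $|v_E|\le5\rho^2(1+R)<\delta'$. Hence $v$ extends holomorphically to the whole disc, with $v$ and $\zeta\circ v$ bounded.

We have $R/2\ge\rho^{-1/(8Dp)}$. By Cauchy's estimates, the Taylor remainders on $[0,2T]$ are
$$O\bigl((2/R)^{g^2p}\bigr)=O\bigl(\tau^{g/(8D)}\bigr)\le\tau^3 .$$
For the last assertion, apply Fact A to the Taylor polynomial of $v$ and use $6^{g^2L}=\rho^{-o(1)}$. ∎

### C.3 Tracking

The next lemma assumes nothing about the cards outside $S$ except that their levels are lower.

**Lemma 10.** Let $D_1,\dots,D_q$ be a list as in Proposition 4 whose union $S=E_q$ is a set of players. Suppose that the coordinates in $D_k$ have the gains of that proposition, length $|D_k|$ and level $l_k$. Suppose also that $l_1>\dots>l_q$ and that all other levels are below $l_q$.

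Consider a trial from a base point as in Appendix C.2, with estimation errors at most $\eta$. If no player outside $S$ fails, then the trial is quiet.

*Proof.* We may assume $q\ge1$. A *$k$-call* is a call Track$(l_k,T)$, and a *$0$-call* is one that executes line 1. During a $k$-call, the curve $\gamma$ of the coordinates outside $E_k$ is fixed. For $k\ge1$ its degree is at most $p=g^{2(l_k-1)}$.

A call at an unoccupied level only calls the next level on subintervals, ending with the full interval. So each call made by a $k$-call amounts to a sequence of $(k-1)$-calls, the last of which supplies the output.

**Inductive claim.** There are constants $A_k$ with the following property. Suppose that in a $k$-call the $E_k$-completion $v$ of $\gamma$ satisfies $\|v\|_T\le\sqrt\rho/(k+1)$. Then every curve played during the call lies on the branch and satisfies $|f(z(\theta))-v(\theta)|\le k\rho^2$ throughout its interval. The last curve satisfies this with the bound $A_k\eta$.

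For $k=0$ the curve is $\zeta\circ v$, so $A_0=0$. Let $k\ge1$, and write $\Pi=\Pi_{D_k}$.

*Effect of a displacement.* Given a small vector $\tilde e\in\mathbb R^{D_k}$, flow from $v$ for unit time along the vector field $\sum_{j\in D_k}\tilde e_jh_js_j^{E_{k-1}}$. This keeps $v_{E_{k-1}}$ and $\zeta_{E_k^c}$ fixed, and adds $h_j\tilde e_j$ to $\zeta_j$ for $j\in D_k$. By Proposition 4 and (B2), the endpoint $\tilde v$ satisfies
$$|\tilde v-v|=O(|\tilde e|),\qquad (\tilde v-v)_{D_k}=\Pi\tilde e+o(|\tilde e|),\tag{3}$$
uniformly for $|v|,|\tilde e|\le\sqrt\rho$.

Let $z_j^*$ be the Taylor polynomial of $\zeta_j\circ v$ of degree $g^2p=g^{2l_k}$. Define the *error* $e_j=(z_j-z_j^*)/h_j$. This is a polynomial of degree at most $g^{2l_k}$ that vanishes at $0$. By Lemma 9, the actual scaled displacement of $z_j$ from $\zeta_j\circ v$ is $\tilde e_j=e_j+O(\tau^2)$.

Suppose that $\|e\|_{T'}=O(6^L\eta)$, which is $\rho^{3-o(1)}$. Then $\tilde v(\theta)$ is the $E_{k-1}$-completion of the current curve. It is within $\rho^2$ of $v$, so it satisfies the hypothesis of the claim for $k-1$. This gives the asserted bound $k\rho^2$ for all curves played in the inner call. Since $v_{D_k}=(1-\theta)v^0_{D_k}$, it also follows from (3) that the output at the nodes is
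$$a_{D_k}=\Pi e+o(\|e\|_{T'})+O(\eta).\tag{4}$$
The constant in $O(\eta)$ depends on $A_{k-1}$, but not on the constant in the assumed bound on $e$.

*One correction.* If data at the nodes are within $\xi$ of a polynomial allowed by Fit, then their fit is within $4\xi$ of it on the whole interval, by Fact A. So the first fit is $y=\Pi e+o(\|e\|_{T'})+O(\eta)$.

Each pass applies (4) to $e+y$ and subtracts (4) for $e$. It therefore replaces $y$ by $\Pi y$, up to errors of the same form. After $|D_k|-1$ passes,
$$y=\chi e+o(\|e\|_{T'})+O(\eta).$$
The update replaces $e$ by $e-y$. As $|1-\chi|\le1/4$, the new norm is at most $\frac12\|e\|_{T'}+A\eta$ for a constant $A\ge1$.

*The stages.* The curve $\gamma$ is bounded on $[0,T]$, so $|\gamma'|=O(L^2/T)$ by Fact A. Stability and (B1) give $|v'|=O(L^2/(\tau T))$. The first stage has $T'\le\tau^3T$. On it, therefore, $v$ exists and both $v$ and $\zeta\circ v$ move by $O(L^2\tau^2)$. The initial error is thus $O(L^2\tau)\le\eta$.

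If a stage starts with error at most $3A\,6^L\eta$, then all errors used in it are $O(6^L\eta)$. After its $3L$ corrections the error is at most $3A\eta$. Doubling the interval multiplies the error by at most $6^L$. So these bounds hold at every stage. Finally, (3) and the claim for $k-1$ give the bound $A_k\eta$ for the last curve. This proves the claim.

Up to stage $T'$, this argument used only the boundedness of $\gamma$ on $[0,T]$ and the hypothesis on $v$ over $[0,T']$.

**The outermost calls.** Every block of Track lies in some $q$-call, so consider one. The players outside $S$ never project, and they play all nodes of $[0,T]$ at the end of the call. By Fact A, their curve $\gamma$ is bounded on $[0,T]$. The derivative bound above then gives the hypothesis on $v$ for the first stage.

Suppose the hypothesis holds up to stage $T'$. In that stage a curve with $|f\circ z-v|\le q\rho^2$ is played on $[0,T']$. At its nodes, $|f_{S^c}|\le\rho+\eta$ because no outsider fails, and $|f_S|=O(\rho^2)$. Fact A gives $\|v\|_{T'}\le3\rho$. Lemma 9 then gives $\|v\|_{2T'}\le\rho^{1-o(1)}\le\sqrt\rho/(q+1)$. So the hypothesis holds at all stages.

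It follows that the players in $S$ stay in $K$ and see estimates of size $O(\rho^2)<\rho$. The last $q$-call has $T=1$, and $v_S(1)=0$. Their last estimates are therefore at most $(A_q+1)\eta<\rho^2$. None of them fails. ∎

### C.4 Proof of Theorem 5

**Time and accuracy.** A step contains $(gL\ln(1/\tau))^{O(g^2)}=\tau^{-o(1)}$ blocks, each of length $\tau^{-2-o(1)}$. Halving $\tau$ takes $\tau^{-o(1)}$ steps. Summing over halvings gives $t\le\tau_t^{-2-o(1)}$, that is, $\tau_t\le t^{-1/2+o(1)}$.

By Hoeffding's inequality, a block is inaccurate with conditional probability at most $4M\exp(-1/(18g^2\rho))$. These bounds are summable over all blocks. So almost surely all late blocks are accurate, and by Lemma 8(4) every late step starts on a branch with $|f(z^0)|\le5\rho^2$.

**Quiet steps keep the branch.** Suppose the last trial of such a step is quiet. By Fact A, every curve played in that trial has $|f|\le3\rho$. By (B3), it stays on the branch. The new base point has $|f|\le\rho^2+\eta$, so nobody is active in the repair. Reducing $\tau$ does not change the branch, since the branches are continuous and disjoint.

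**Failures stop.** Condition on $w$ and the $U_i$. Let $\mathcal Q$ be the event that all but finitely many trials are quiet, and let $\mathcal F_g$ be the history at the start of generation $g$. Consider a large $g$ for which the base point is then on a branch with $|f(z^0)|\le5\rho^2$.

The *correct card* of $j\in C_k$ for this branch is $(N+1-k,|C_k|,c_j,\alpha_j)$. Generate each coordinate's cards from an i.i.d. sequence. Let $\mathcal G$ be the event that the next $n$ cards in every sequence are correct. Its conditional probability is at least some $p_0>0$ that depends only on the game and $w$.

Suppose that $\mathcal G$ holds and that all later blocks are accurate. Let $S$ be the set of players who have redrawn since the start of generation $g$. We show by induction over trials that the branch is unchanged, that all cards in $S$ are correct, and that every trial that is not quiet enlarges $S$.

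By Lemma 8(3), each set that has redrawn is sealed. Hence, for every $g'\ge g$, the players whose cards were drawn in generation $g'$ or later form a sealed set. These sets form a chain. Listing the cycles of $S$ by decreasing level gives exactly the list in Proposition 4 for this chain. The players outside $S$ have lower levels.

Lemma 10 therefore applies. A trial that is not quiet has a failing player outside $S$, and she joins $S$. So there are at most $n$ such trials, and every card drawn is correct. Each step has more than $n$ trials, so one of them is quiet. By Lemma 8(1) the last is quiet too, and the branch is kept. This completes the induction and shows that $\mathcal Q$ occurs.

We have proved that $\liminf_g\Pr(\mathcal Q\mid\mathcal F_g)\ge p_0$ almost surely. By Lévy's zero-one law these probabilities converge to $\mathbf 1_{\mathcal Q}$. So $\mathcal Q$ has probability one.

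**Conclusion.** Eventually all trials are quiet, nobody is active, and the branch is constant. Every point played is then $\zeta(\tau^{1/d},v)$ with $|v|\le3\rho$. Claim 1(i) gives $\mathrm{Gap}(\pi_t)\le2\tau_t$. These points converge to $\zeta(0,0)$, whose strategy part has gap zero by continuity. ∎

## D Lower Bound and Markov Games – Omitted Proofs

### D.1 Proof of Proposition 6

Let $\mu\in[1/4,3/4]$, and let $\xi_1,\xi_2,\dots$ be i.i.d. Bernoulli$(\mu)$. In round $t$, player 1 receives $\xi_t$ if both players choose action 1, receives $1-\xi_t$ if both choose action 2, and receives $0$ otherwise. Player 2 receives one minus this payoff.

The value is $\mu(1-\mu)$. If player 1 puts probability $x$ on action 1, then player 2 can hold her to
$$\min\{x\mu,(1-x)(1-\mu)\}\le\mu(1-\mu)-|1-x-\mu|/4 .$$
So $\hat\mu_t=1-\pi_{1,t}(1)$ satisfies $|\hat\mu_t-\mu|\le8\,\mathrm{Gap}(\pi_t)$.

Given the players' randomness, $\hat\mu_t$ is a function of $\xi=(\xi_1,\dots,\xi_t)$. For any $c>0$ it follows that
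$$\int_{1/4}^{3/4}\Pr\nolimits_\mu\Bigl(|\hat\mu_t-\mu|\le\frac c{\sqrt t}\Bigr)d\mu\le\frac{2c}{\sqrt t}\sum_{\xi}\max_\mu\Pr\nolimits_\mu(\xi)\le\frac{2c}{\sqrt t}\sum_{s=0}^t\binom ts\Bigl(\frac st\Bigr)^s\Bigl(1-\frac st\Bigr)^{t-s}.$$
The last sum is $O(\sqrt t)$ by Stirling's formula. By Fatou's lemma, $\int\Pr_\mu(\mathrm{Gap}(\pi_t)=o(t^{-1/2}))\,d\mu=O(c)$. Letting $c\to0$ proves the proposition for almost every $\mu$. ∎

### D.2 Proof of Corollary 7

Give each player one copy of her variables and weights for each state $s$, with $\lambda_{i,s}\in[0,2/(1-\beta)]$. Let $r_i$ be her mean reward and $P$ the transition kernel. Put
$$Q_{i,s,a}=r_i(s,a,x_{-i})+\beta\sum_{s'}P(s'\mid s,a,x_{-i})\lambda_{i,s'},\qquad W_{i,s,a}=x_{i,s,a}(\lambda_{i,s}-Q_{i,s,a}).$$
This is again a square polynomial system of degree at most $n+1$ on a compact semialgebraic domain. So Propositions 2 and 4 and Lemmas 9 and 10 hold as proved. We check the remaining ingredients.

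*Claim 1.* If $W>0$, then $\lambda_i$ dominates its optimal Bellman backup, and hence the best-response value. Also $\lambda_i$ exceeds its backup under $x$ by $\sum_aW_{i,s,a}\le2\tau$ at each state. So it exceeds the value of $x$ by at most $2\tau/(1-\beta)$, which bounds the gap. For part (ii), use the map of Appendix B.1 with $Q$ in place of $u$. It preserves the domain, since $1+2\beta/(1-\beta)+\tau\le2/(1-\beta)$.

*Estimates.* The quantity $W_{i,s,a}$ is the mean of $\mathbf 1\{A_i=a\}(\lambda_{i,s}-X_i-\beta\lambda_{i,s'})$ at a visit to $s$, where $s'$ is the next state. By irreducibility and compactness, hitting times are bounded in expectation, uniformly over stationary profiles. So each state receives a fixed fraction of the rounds of a block, except with probability exponentially small in its length. Apply Hoeffding's inequality with a union bound over the number of visits. A block is then inaccurate with probability at most $\tau^{-O(1)}\exp(-\Omega(1/(g^2\rho)))$, which is still summable.

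*Lemma 8.* In a sweep, an active player uses the same pure action in every state. The row $(i,s,a)$ depends on the other players only through their mixed actions at $s$, and is multi-affine in them. So parts 2 and 3 hold as before.

In a repair, each table entry becomes the vector of estimated rewards and transition probabilities at all states, compared in the maximum norm. These entries determine $\bar f_i$ with error $O(g\eta)=o(\rho^2)$, so part 4 holds as well. Part 1 is unchanged.

The proof in Appendix C.4 now applies, with the gap bound $2\tau_t/(1-\beta)$. ∎
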